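# Cross-Products Can Erase the Size Advantage of Linear Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear predictive state representation never needs more tests than a POMDP needs states, and cross-products of independent systems were proposed as a case where it should need far fewer. We show that forming a cross-product can instead remove the advantage entirely. For some $c>1$ and all large even $k$, there are $k$ different uncontrolled systems, each needing three tests but at least $c^k$ hidden states, whose cross-product needs exactly $3^k$ tests and exactly $3^k$ hidden states. Here models are exact, an observation may depend on both ends of a transition, and the systems constructed are extremely noisy. If every component has a reset action, such an equality allows each component at most a quadratic gap. Our main tool concerns prescribed eigenvalues. For lists with positive power sums and a fixed spectral gap, the Johnson–Loewy–London lower bound on the size of a nonnegative matrix with that spectrum is sufficient up to a squared logarithmic factor.

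---

The size of a dynamical system can be measured in two ways. One counts the hidden states of its smallest partially observable Markov decision process (POMDP). The other counts the tests in its smallest linear predictive state representation (PSR). Littman, Sutton and Singh (2002) proved that the second number is at most the first, and left open how much smaller it can be. Their candidate for a large gap was a cross-product of separate systems, for which they expected the tests to add and the hidden states to multiply.

The first expectation fails for an elementary reason. Joint predictions are products of component predictions, so the tests of a *linear* PSR ordinarily multiply too. A more modest hope remains: if a PSR has an advantage on every component, it should keep some advantage on the product. This paper shows that it need not.

Our components are *clocks*. A clock keeps a vector in the plane, rotates it by an angle $\theta$ and shrinks it by a factor $\rho$ at each step, and emits a bit that depends weakly on it. Three tests describe a clock. A POMDP for it must have $\rho e^{i\theta}$ as an eigenvalue of its transition matrix, which can take arbitrarily many states. Yet for suitable clocks, all $3^k$ eigenvalues of the $k$-fold product fit into one stochastic matrix of size $3^k$. Its states serve all the clocks at once, and the bound of Littman et al. holds with equality.

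That hidden states can far outnumber tests has long been known (Fox & Rubin, 1968; Singh et al., 2004). Our clocks are variants of Jaeger's (2000) probability clock, and bounding states through eigenvalues is standard in positive realization (Benvenuti & Farina, 2004). Nonnegative rank, the one-step analogue of the state count, can be strictly submultiplicative (Vandaele et al., 2016; see also Chee et al., 2023). Those examples save a constant factor on a Kronecker square, whereas ours close an unbounded gap exactly.

The closest work to our main tool is that of Boyle and Handelman (1991). Their theorem implies that a conjugation-closed list with a strictly dominant positive member and positive power sums becomes the spectrum of a nonnegative matrix once enough zeros are appended. Laffey (2012) gave a constructive proof with an explicit bound. Laffey and Šmigoc (2006) found the exact number of zeros when the other eigenvalues have negative real parts. We cannot append any zeros, so we need a general size bound close to the necessary one, and we know of no earlier bound of this kind. We borrow the idea of dividing the characteristic polynomial by cycle factors and examining the signs of the resulting series from Kim et al. (2000); see also Laffey et al. (2016).

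# 1 Cross-Products of Environments

An *environment* $E$ has finitely many actions and observations. To each string $h=a_1o_1\cdots a_\ell o_\ell$ it assigns the probability $P(h)$ of those observations when those actions are taken. Its *dimension* $d(E)$ is the rank of the matrix $[P(ht)]$, indexed by histories $h$ and tests $t$. This is the least number of tests in a linear PSR (Singh et al., 2004), and we assume it is finite.

A *representation* consists of a row $\alpha$, square matrices $A_{ao}$ and a column $\omega$ with

$$P(h)=\alpha A_{a_1o_1}\cdots A_{a_\ell o_\ell}\,\omega .$$

The smallest representations have size $d(E)$, and any two of them differ by a change of basis (Schützenberger, 1961). They satisfy $\sum_oA_{ao}\omega=\omega$.

A *POMDP* is a representation in which $\alpha$ is a distribution, $\omega$ is all ones, every $A_{ao}$ is nonnegative, and every $\sum_oA_{ao}$ is stochastic.[1] Let $N(E)$ be the least size of a POMDP for $E$. The bound of Littman et al. is $d(E)\le N(E)$.

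The *cross-product* $E_1\times\cdots\times E_k$ runs its components independently. Its actions and observations are tuples, and its probabilities are products. An action $a$ is a *reset* if $\sum_oP(haot)=P(h)P(t)$ for all $h,t$. A one-action environment is *stationary* if $\sum_oP(aot)=P(t)$ for all $t$.

**Lemma 1** *If each $E_i$ is stationary or has a reset, then $d(E_1\times\cdots\times E_k)=\prod_id(E_i)$.*

**Proof:** Tensoring representations gives the upper bound. In each component, the column of $t$ is the sum over $o$ of the columns of $tao$. The row of $h$ is the sum over $o$ of the rows of $aoh$, where $a$ is the sole action or the reset. Hence, for large $\ell$, the histories and tests of length exactly $\ell$ give a submatrix of rank $d(E_i)$. The corresponding submatrix for the cross-product is the Kronecker product of these. □

The hidden states behave very differently.

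**Theorem 1** *There is a constant $c>1$ such that, for every sufficiently large even $k$, there are stationary environments $E_1,\dots,E_k$, each with one action and two observations, satisfying*

$$d(E_i)=3,\qquad N(E_i)\ge c^k\qquad\text{for every } i,$$

$$d(E_1\times\cdots\times E_k)=N(E_1\times\cdots\times E_k)=3^k .$$

The lower bound is optimal up to the value of $c$, since summing out the other components gives $N(E_i)\le3^k$.

To state the main tool, call a list $\sigma=(\mu_1,\dots,\mu_n)$, $n\ge2$, *admissible* if it is closed under conjugation and

$$\mu_1=1,\qquad \rho=\max_{i\ge2}|\mu_i|<1,\qquad s_j=\sum_i\mu_i^j>0\quad\text{for all } j\ge1 .$$

For such a list, put

$$J(\sigma)=\sup_{j\ge1,\ m\ge2}\left(\frac{s_j^m}{s_{jm}}\right)^{1/(m-1)} .$$

If $\sigma$ is the spectrum of a nonnegative matrix $W$, then

$$s_{jm}\ \ge\ \sum_i\big((W^j)_{ii}\big)^m\ \ge\ s_j^m/n^{m-1}. \tag{1}$$

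Thus $n\ge J(\sigma)$ is necessary (Loewy & London, 1978; Johnson, 1981). When $\rho$ is bounded away from one, it is nearly sufficient.

**Theorem 2** *There is an absolute constant $C$ such that every admissible list whose length $n$ satisfies*

$$n\ \ge\ C\,J(\sigma)\left(\frac{\ln n}{1-\rho}\right)^2$$

*is the spectrum of an $n\times n$ stochastic matrix with positive entries.*

Our last theorem shows that nothing like Theorem 1 can be built from components with resets.

**Theorem 3** *Suppose each of $E_1,\dots,E_k$ has a reset and their cross-product satisfies $N=d$. Then $N(E_i)\le d(E_i)^2$ for every $i$.*

# 2 Proof of Theorem 2: Constructing a Markov Chain from a Spectrum

The matrix will be a long path carrying loops, with edges leading back from its last state. We first find the weights on those edges that force the required spectrum. We then choose the loops, and finally check that the forced weights are nonnegative.

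Two facts follow from $s_j\to1$. First, letting $m\to\infty$ in the definition of $J=J(\sigma)$ gives $s_j\le J$, and hence $J\ge1$. Second, the $s_j$ are bounded away from zero and vary continuously with the list, uniformly in $j$. Admissibility is therefore preserved by small perturbations of $\mu_2,\dots,\mu_n$ that respect conjugation, and $J$ is continuous under them.

Write $[z^m]g$ for a coefficient of a series $g$. If $g=\exp(-\sum_{j\ge1}\tau_jz^j/j)$, we call the $\tau_j$ its *power sums*. They add when series are multiplied. The polynomial

$$f(z)=\prod_i(1-\mu_iz)$$

has power sums $s_j$.

A *block* of size $D$ is a polynomial $1-\sum_{\ell=1}^Da_\ell z^\ell$ with all $a_\ell\ge0$. Given a sequence of blocks of total size $n$, assign the states $1,\dots,n$ to them in order. Let $G_p$ be the product of the blocks up to and including the one containing state $p$.

**Lemma 2** *Put $c_p=-[z^{n-p+1}]\,f/G_p$. If all $c_p\ge0$ and $c_1>0$, then $\sigma$ is the spectrum of an irreducible nonnegative matrix.*

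**Proof:** We use Ackermann's (1972) method of pole placement. Let $M_0$ be the matrix of the following weighted graph. There is an edge of weight one from $p$ to $p+1$ for each $p<n$. In each block, there is an edge of weight $a_\ell$ from its $\ell$th state to its first.

A walk from $1$ to $p$ makes any number of complete loops in each block it enters and otherwise moves forward. The generating function of these walks, by length, is therefore $z^{p-1}/G_p(z)$. For $F(x)=\prod_i(x-\mu_i)=x^nf(1/x)$, this gives

$$F(M_0)_{1p}=[z^n]\,f(z)z^{p-1}/G_p(z)=-c_p .$$

Form $M$ by adding $(c_1,\dots,c_n)$ to the last row of $M_0$. The unique shortest walk from $1$ to $n$ has length $n-1$ and weight one. So the first rows of $M^i$ and $M_0^i$ agree for $i<n$ and differ by $(c_1,\dots,c_n)$ for $i=n$. Hence the first row of $F(M)$ vanishes.

The first rows of $I,M,\dots,M^{n-1}$ are triangular and so independent. It follows that $F$ is the characteristic polynomial of $M$. Since $c_1>0$, the graph of $M$ is strongly connected. □

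The next lemma extends a familiar property of the Weierstrass elementary factors.

**Lemma 3** *If a series has power sums $0\le\tau_1\le\tau_2\le\cdots\le1$, then all its coefficients after the constant term are nonpositive.*

**Proof:** The series equals $(1-z)\exp\big(\sum_j(1-\tau_j)z^j/j\big)$. With $\tau_0=0$, the negative of its derivative is

$$\Big(\sum_{j\ge1}(\tau_j-\tau_{j-1})z^{j-1}\Big)\exp\Big(\sum_{j\ge1}(1-\tau_j)z^j/j\Big).$$

Both factors have nonnegative coefficients. □

To choose the blocks, set

$$L=\left\lceil\frac{3\ln n}{1-\rho}\right\rceil,\qquad r=e^{-1/L},\qquad \delta_j=\frac{r^{3j}}{20L}.$$

Assume for now that $n\ge C_1JL^2$, where $C_1$ is a large absolute constant. This makes both $n$ and $L$ as large as we need. For $j>L$,

$$|s_j-1|\le n\rho^j\le n^{1-3j/L}\le n^{-1}n^{-j/L}\le\delta_j. \tag{2}$$

**The first block.** Let $B(y)=\exp(\sum_{j\le L}y^j/j)$. The power sums of $(1-y)B(y)$ are $0$ for $j\le L$ and $1$ afterward. By Lemma 3, the coefficients of $B$, which are positive, are nonincreasing. Let $\tilde B$ consist of the terms of $B$ of degree less than $L^2$. Then

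$$g(z)=(1-rz)\tilde B(rz)$$

is a block of size $L^2$. Denote its power sums by $\beta_j$.

On $|y|\le e^{4/L}$ we have $|\log B(y)|\le e^4(1+\ln L)$, so both $|B|$ and $1/|B|$ are at most $L^{O(1)}$. Cauchy's estimate bounds the $m$th coefficient of $B$ by $L^{O(1)}e^{-4m/L}$. On the smaller disc $|y|\le e^{3/L}$, it follows that $|\tilde B/B-1|\le L^{O(1)}e^{-L}$.

Thus $\chi=\log(\tilde B/B)$ is analytic on that disc. Its coefficients satisfy $|\chi_j|\le L^{O(1)}e^{-L}r^{3j}$ and vanish for $j<L^2$. Using $jr^j\le L$, we obtain

$$\beta_j=0\quad(j\le L),\qquad |\beta_j-r^j|=jr^j|\chi_j|\le\delta_j\quad(j>L). \tag{3}$$

**The middle blocks.** Put $K=80e^6L$. For each $j\le L$, take $\nu_j=\lceil KJ/j\rceil$ copies of the size-$j$ block $1-w_jz^j$. The product $u$ of all these blocks has power sums

$$\gamma_\ell=\sum_{j\mid\ell,\ j\le L}j\nu_jw_j^{\ell/j}.$$

Choose $w_1,\dots,w_L$ in turn so that $\gamma_\ell=s_\ell$ for $\ell\le L$.

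We claim that $0<j\nu_jw_j\le s_j$. Whenever this holds for $j$, the definition of $J$ gives, for $m\ge2$,

$$j\nu_jw_j^m\le\frac{s_j^m}{(KJ)^{m-1}}\le K^{1-m}s_{jm}. \tag{4}$$

The proper divisors of $\ell$ therefore contribute at most $s_\ell/(K-1)<s_\ell$ to $\gamma_\ell$. The claim follows by induction.

For $\ell>L$, only terms with $m\ge m_0=\lceil\ell/L\rceil\ge2$ occur, and $s_\ell\le2$. By (4),

$$0\le\gamma_\ell\le4K^{1-m_0}\le\frac{4e^6}{K}e^{-3m_0}\le\delta_\ell. \tag{5}$$

**The last block.** The blocks chosen so far have total size at most $L^2+L(KJ+L)\le n/2$. All remaining states form one block, whose polynomial is $1$.

**Signs in the last block.** Here $G_p=gu$, so $f/G_p$ has power sums $\tau_j=s_j-\beta_j-\gamma_j$. These vanish for $j\le L$. For $j>L$, Equations 2, 3 and 5 give

$$|\tau_j-(1-r^j)|\le3\delta_j\le\frac{3r^j}{20L}.$$

In particular $0\le\tau_j\le1$. Since $1-r\ge1/(2L)$, we also have, for $j>L$,

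$$\tau_{j+1}-\tau_j\ge r^j\left(\frac1{2L}-\frac{6}{20L}\right)>0 .$$

Lemma 3 shows that $c_p\ge0$.

**Signs in the other blocks.** Here $m=n-p+1>n/2$ and $G_p=gu_p$, where $u_p$ is a product of some of the middle blocks. Write

$$-\frac f{G_p}=\frac{\phi(z)}{1-rz},\qquad \phi=(z-1)e^{\psi},\qquad \psi=\log\frac{f}{1-z}-\log\tilde B(rz)-\log u_p .$$

The power sums of $u_p$ lie between $0$ and $\gamma_j$. So the $j$th coefficient of $\psi$ is real, with absolute value at most $3J/j$ for $j\le L$ and at most $3\delta_j/j$ for $j>L$. On $|z|\le r^{-2}$, therefore,

$$|\psi|\le H:=3e^2J(1+\ln L)+1 .$$

This gives $\phi(1/r)\ge e^{-H}/L$. By Cauchy's estimate, the coefficients of $\phi$ satisfy $|\phi_i|\le3e^Hr^{2i}$. Consequently

$$r^{-m}c_p=\sum_{i\le m}\phi_ir^{-i}=\phi(1/r)-\sum_{i>m}\phi_ir^{-i}\ \ge\ \frac{e^{-H}}L-3Le^{H-m/L}.$$

For large $C_1$ we have $m/L>C_1JL/2>2H+\ln(3L^2)$, so $c_p>0$. This case includes $p=1$.

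Lemma 2 now yields an irreducible nonnegative matrix with spectrum $\sigma$. Diagonal scaling by its positive Perron vector makes it stochastic.

**Positive entries.** Take $C=50C_1$. Since $L\le5\ln n/(1-\rho)$, the hypothesis of Theorem 2 implies our working assumption with a factor of two to spare. By continuity, the construction also applies to the list

$$\big(1,\ \mu_2/(1-\eta),\ \dots,\ \mu_n/(1-\eta)\big)$$

for small $\eta>0$. Let $W$ be the resulting stochastic matrix. Then $(1-\eta)W+(\eta/n)\mathbf 1\mathbf 1^T$ is positive and stochastic. It acts as $(1-\eta)W$ modulo the constant vectors, so its spectrum is $\sigma$. Theorem 2 follows. □

For a fixed gap $1-\rho$, this determines the matrix size in the Boyle–Handelman theorem for admissible lists up to a squared logarithm. It also identifies which obstructions survive Kronecker powers. Write $\sigma^{\otimes k}$ for the list of all $k$-fold products of members of $\sigma$.

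**Corollary 1** *Let $\sigma$ be an admissible list of length $d$.*

*(a) Let $n^*$ be the least size of a positive matrix whose spectrum is $\sigma$ with zeros appended, and let $X=J/(1-\rho)^2$. Then*

$$\max(d,J)\le n^*\le\max\big(d,\ O(X\ln^2(2X))\big).$$

*(b) The list $\sigma^{\otimes k}$, with no zeros appended, is the spectrum of a positive matrix for all large $k$ if and only if $s_j^m<d^{m-1}s_{jm}$ for all $j\ge1$ and $m\ge2$.*

**Proof:** Appending zeros changes neither $J$ nor $\rho$, so (a) follows from (1) and Theorem 2.

For (b), the power sums of $\sigma^{\otimes k}$ are $s_j^k$. The first inequality in (1) is strict for a positive matrix, which gives necessity.

Conversely, the terms defining $J$ tend to $1$ as $j\to\infty$, uniformly in $m$. For fixed $j$, they tend to $s_j<d$ as $m\to\infty$. The strict inequalities therefore imply $J<d$. Theorem 2 applies for large $k$ because $\sigma^{\otimes k}$ has length $d^k$, the same $\rho$, and $J(\sigma^{\otimes k})=J^k$. □

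# 3 Proof of Theorem 1: Constructing One POMDP for Many Clocks

We define the clocks, bound their state counts from below, and choose their angles so that Theorem 2 applies to the product. The single action is omitted from the notation.

Let $R_\theta$ be rotation by $\theta$, with $\sin\theta\neq0$, and let $0<\rho<1$. The clock has observations $o=\pm1$ and representation $\alpha=\omega^T=(1,0,0)$,

$$A_o=\tfrac12(T+o\varepsilon Z),\qquad T=\begin{pmatrix}1&0\\0&\rho R_\theta\end{pmatrix},\qquad Z=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix}.$$

From the normalized state $(1,v)$, observation $o$ has probability $(1+o\varepsilon v_1)/2$, and $v$ becomes

$$\frac{\rho vR_\theta+o\varepsilon(1,0)}{1+o\varepsilon v_1}.$$

For $0<\varepsilon\le(1-\rho)/2$, this update preserves the unit disc, so the clock is a valid environment. It is stationary because $\alpha T=\alpha$.

Both $T$ and $Z$ are linear combinations of the $A_o$. The rows $\alpha,\alpha Z,\alpha ZT$ are independent, as are the columns $\omega,Z\omega,TZ\omega$. Hence the clock has dimension three.

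We use the following inequality of Dmitriev and Dynkin (1946; see also Kellogg & Stephens, 1978). Every eigenvalue $z$ of an $N\times N$ stochastic matrix, $N\ge3$, satisfies

$$|\operatorname{Im}z|\,\tan(\pi/N)\le1-\operatorname{Re}z. \tag{6}$$

Write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$.

**Lemma 4** *Let $Q$ be a sufficiently large integer and $\rho=1-Q^{-4}$. Suppose $\|q\theta\|>Q^{-2}$ for $q=1,\dots,Q$. Then the clock needs at least $Q/3$ hidden states, however small $\varepsilon>0$ is.*

**Proof:** The expectation of $o_1o_{j+2}$ is

$$\varepsilon^2\alpha ZT^jZ\omega=\varepsilon^2\rho^j\cos j\theta .$$

In an $N$-state POMDP with transition matrix $W$, this expectation has the form $xW^jy$ for fixed vectors $x,y$. Comparing poles of the two generating functions shows that $\lambda=\rho e^{i\theta}$ is an eigenvalue of $W$. Since $\lambda$ is not real, $N\ge3$.

By Dirichlet's theorem, some $q\in\{1,\dots,Q\}$ has $\xi=\|q\theta\|\le2\pi/Q$. The eigenvalue $z=\lambda^q$ of $W^q$ satisfies $1-\operatorname{Re}z\le Q^{-3}+\xi^2/2$ and $|\operatorname{Im}z|\ge\xi/2$. By (6),

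$$\frac\pi N\le\frac{2Q^{-3}}\xi+\xi\le\frac{2+2\pi}Q .$$

Thus $N\ge Q/3$. □

The power sums of one clock's spectrum are $1+2\rho^j\cos j\theta$, which can be negative. We cancel the signs by using angles in pairs. We keep $J$ small by choosing the pairs at random.

**Lemma 5** *There is a constant $b>0$ such that the following holds for all large even $k$, with $Q=\lfloor e^{bk}\rfloor$ and $\rho=1-Q^{-4}$. There are angles $\theta_1,\dots,\theta_k$, each meeting the condition of Lemma 4, whose clock matrices have a Kronecker product $T_1\otimes\cdots\otimes T_k$ with distinct eigenvalues that satisfy the hypothesis of Theorem 2.*

**Proof:** Choose $k/2$ angles independently and uniformly, and use each twice. The product has $n=3^k$ eigenvalues, with power sums

$$s_j=\prod_{i=1}^{k/2}(1+2\rho^j\cos j\theta_i)^2 .$$

For $0<x\le1$ and uniform $\theta$, let $Y=\ln|1+2x\cos\theta|$. Jensen's formula for the polynomial $xw^2+w+x$ gives

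$$\mathbb EY=\begin{cases}\ln x,&x\ge1/2,\\[2pt] \ln\frac{1+\sqrt{1-4x^2}}2,&x\le1/2.\end{cases}$$

In both cases $-\ln2\le\mathbb EY\le0$.

Also $Y\le\ln3$. For $y\le1/2$, the event $e^Y\le y$ requires $x\ge1/4$ and confines $\cos\theta$ to an interval of length at most $4y$. Its probability is therefore $O(\sqrt y)$. So $Y$ has exponential tails, uniformly in $x$.

For fixed $j$, the angles $j\theta_i$ are independent and uniform. By Bernstein's inequality, there is an absolute $\kappa>0$ such that

$$(2e^{0.1})^{-k}\le s_j\le e^{0.1k} \tag{7}$$

fails with probability at most $2e^{-\kappa k}$.

Fix $0<b<\min(\kappa/4,\,0.01)$. For $j>3Q^4\ln n$, Equation 7 holds automatically, since $|s_j-1|\le n\rho^j\le n^{-2}$. There are $O(ke^{4bk})$ other values of $j$, so (7) holds for all $j$ with probability tending to one. The condition of Lemma 4 fails for some angle with probability at most $k/Q$, which tends to zero. Fix angles with both properties.

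The spectrum is then admissible, and (7) gives

$$J\le e^{0.2k}(2e^{0.1})^k<2.7^k .$$

Since $2.7e^{0.08}<3$,

$$J\left(\frac{\ln n}{1-\rho}\right)^2=O\big(k^2(2.7e^{0.08})^k\big)=o(3^k).$$

The hypothesis of Theorem 2 thus holds strictly for large $k$.

Both that hypothesis and the condition of Lemma 4 survive small separate changes to all $k$ angles. The eigenvalues have arguments $\sum_i\zeta_i\theta_i$ with $\zeta\in\{-1,0,1\}^k$. A generic small change makes these distinct modulo $2\pi$. □

It remains to supply the observations.

**Lemma 6** *Let $T$ be a real matrix with distinct eigenvalues that form the spectrum of a positive stochastic matrix. Suppose $\alpha T=\alpha$, $T\omega=\omega$ and $\alpha\omega=1$. If matrices $A_o$, $o\in\mathcal O$, sum to $T$ and are all sufficiently close to $T/|\mathcal O|$, then a change of basis turns $(\alpha,A_o,\omega)$ into a POMDP.*

**Proof:** Because the eigenvalues are distinct, the stochastic matrix is $W=STS^{-1}$ for a real $S$. The vector $S\omega$ is fixed by $W$, so we may scale $S$ to make it all ones. Then $\alpha S^{-1}$ is a fixed row vector with sum one, and so is the stationary distribution. The matrices $SA_oS^{-1}$ sum to $W$. They are close to $W/|\mathcal O|$ and hence positive. □

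Now take the clocks of Lemma 5. Their cross-product has the representation with matrices

$$\bigotimes_{i=1}^k\tfrac12(T_i+o_i\varepsilon Z),\qquad o\in\{\pm1\}^k .$$

These sum to $T_1\otimes\cdots\otimes T_k$, and each tends to $2^{-k}$ times that matrix as $\varepsilon\to0$. By Theorem 2 and Lemma 6, the cross-product has a POMDP with $3^k$ states for all sufficiently small $\varepsilon>0$. By Lemma 1 its dimension is $3^k$, so this POMDP is minimal.

By Lemma 4, each clock alone needs at least $\lfloor e^{bk}\rfloor/3$ states. This proves Theorem 1 with $c=e^{b/2}$. □

The same argument shows that the bound of Littman et al. is tight for a broad class of noisy systems.

**Corollary 2** *Let a stationary one-action environment have a minimal representation of size $n$. Suppose $T=\sum_oA_o$ has distinct eigenvalues satisfying the hypothesis of Theorem 2. Replace each observation independently, with probability $1-\varepsilon$, by a uniformly random one. For all sufficiently small $\varepsilon>0$, the resulting environment has $d=N=n$.*

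**Proof:** The new matrices $(1-\varepsilon)T/|\mathcal O|+\varepsilon A_o$ span the same space as the old ones, so the representation remains minimal. Lemma 6 applies. □

# 4 Proof of Theorem 3: Extracting a POMDP for One Component

Let $(\alpha,A_{ao},\omega)$ be a minimal representation of one component, of size $d$. Let $(\alpha',A'_{a'o'},\omega')$ be a minimal representation of the cross-product of the others. Resetting all of those others is a reset $a'$, so minimality gives $\sum_{o'}A'_{a'o'}=\omega'\alpha'$.

By Lemma 1, the tensor product of these two representations is minimal. By hypothesis, some change of basis $S$ turns it into a POMDP. Let $x_s$ be the rows of $S(I\otimes\omega')$, and let $y_s$ be the columns of $(I\otimes\alpha')S^{-1}$. Then

$$x_sA_{ao}y_t=\sum_{o'}\big(S(A_{ao}\otimes A'_{a'o'})S^{-1}\big)_{st}\ge0 .$$

Moreover $\alpha y_t\ge0$, $x_s\omega=1$, and $\sum_sy_sx_s=(\alpha'\omega')I=I$.

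The matrices $y_sx_s$ lie in a space of dimension $d^2$. By Carathéodory's theorem for cones, there is a set $\mathcal S$ of at most $d^2$ indices, with weights $w_s>0$, such that

$$\sum_{s\in\mathcal S}w_sy_sx_s=I. \tag{8}$$

On $\mathcal S$, use initial probabilities $w_t\alpha y_t$ and transition entries $w_tx_sA_{ao}y_t$. These are nonnegative.

Equation 8 gives $\sum_{t\in\mathcal S}w_ty_t=\omega$. Hence the initial probabilities sum to $\alpha\omega=1$, and for each $s$ and $a$ the transition entries sum over $o$ and $t$ to $x_s\omega=1$. In the probability of any string, (8) replaces each sum over a hidden state by $I$, leaving $\alpha A_{a_1o_1}\cdots A_{a_\ell o_\ell}\omega$. We have obtained a POMDP for the component with at most $d^2$ states. □

# 5 Conclusion

Cross-product structure does not by itself allow any improvement in the bound $d\le N$. The ratio $N/d$ can be exponential in $k$ for every one of $k$ components and still equal one for their product. Three questions remain open.

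**Signal strength.** Theorem 1 concerns exact models. Its parameter $\varepsilon$ comes from a continuity argument and may be extremely small. We have not shown that the equality can occur with informative observations, or that the components are hard to approximate.

**Identical components.** Our clocks have different angles. Identical copies produce repeated eigenvalues, and Lemma 6 would then need a positive matrix with the right Jordan form. Corollary 1(b) settles only the spectrum.

**The spectral gap.** Theorem 2 must depend polynomially on $1/(1-\rho)$. The list $(1,\rho,\rho,\rho e^{i\theta},\rho e^{-i\theta})$ has $1\le s_j\le5$, so $J\le25$ however many zeros are appended. For $\theta=\sqrt{1-\rho}$, Equation 6 nevertheless requires $\Omega((1-\rho)^{-1/2})$ states. The best exponent of $1/(1-\rho)$ therefore lies between $1/2$ and $2$.

## Footnotes

[1] This form lets an observation depend on both the state left and the state reached. Littman et al. use the special case $A_{ao}=T^aO^{a,o}$ with $O^{a,o}$ diagonal, and their proof covers both forms. Our lower bounds on states hold in their form too. Storing the last observation in the state converts the POMDP of Theorem 1 to their form with at most $6^k$ states. The exact count $3^k$, Corollary 2 and Theorem 3 are claimed only for the form used here.
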